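# On What Optimizers Do with Unbiased Alpha Divergence Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard unbiased gradient estimators of an alpha-divergence have a signal-to-noise ratio that decays exponentially in the dimension $d$. This has been taken as an obstacle for every gradient-based optimizer. We analyze the optimizers themselves, for mean-field Gaussian approximations of general smooth targets. SGD, under any step-size rule, stalls or blows up unless it uses exponentially many samples. Adam, in contrast, solves the standard hard example with $O(d)$ samples. It does so by discarding $\alpha$: under a non-degeneracy condition, for any subexponential batch size and memory, its steps reduce to single-sample sign steps on the ordinary KL objective. As a result it can return the KL solution, return a far narrower distribution, or move uphill. For identical independent coordinates we also find the exact exponential memory at which Adam's mean step recovers the direction of the true gradient.

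## 1 Introduction

Alpha-divergences are used in variational inference (VI) to counter the under-dispersion caused by minimizing $\mathrm{KL}(q\|p)$ (Minka, 2005). Biased methods (Li & Turner, 2016) fall back to the KL solution in high dimensions. This was observed by Geffner & Domke (2021b) and analyzed by Daudel et al. (2023) and Daudel & Roueff (2024). Unbiased methods (Dieng et al., 2017; Kuleshov & Ermon, 2017) appear to be slow but safe, since their expected gradient is correct.

Geffner & Domke (2021a) proved that two unbiased estimators have an exponentially small signal-to-noise ratio (SNR) for factorized and Gaussian targets. Andrade (2026) gives a related calculation for a self-normalized estimator. Geffner and Domke inferred that optimization should take exponential time, and argued that no choice of optimizer would help. That inference rests on an upper bound for SGD, and it leaves open what the iterates actually do.

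We answer this for the two optimizers they tested.

1. **SGD needs exponentially many samples.** This holds for general smooth targets, even with step-sizes chosen by an oracle (Theorem 1).
2. **The obstacle depends on the optimizer.** On their main example Adam needs $O(d)$ samples, while SGD needs $e^{\Omega(d)}$ (Theorem 2, Corollary 3).
3. **Adam does not minimize the requested divergence.** Our main result couples it to single-sample sign steps on the KL objective (Theorem 4). In one example the requested variance is at least $2$, ordinary VI gives at least $1.57$, and Adam settles at $0.476$ (Corollary 5).
4. **Correctness returns at a sharp exponential threshold** in $1/(1-\beta_2)$. The threshold is not the inverse SNR (Theorem 6).

Adam has long been compared with sign descent (Balles & Hennig, 2018; Bernstein et al., 2018). It can converge to the wrong point (Reddi et al., 2018), and its limits are governed by a vector field other than the gradient (Dereich & Jentzen, 2024). The usual remedy is to take $\beta_2$ near one (Y. Zhang et al., 2022). Here it must be exponentially near one. J. Zhang et al. (2020) and Wang et al. (2024) separate adaptive methods from SGD under heavy-tailed noise and non-uniform smoothness.

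Our proofs build on the classical fact that a sum with slowly varying tails is dominated by its largest term (Darling, 1952), known in importance sampling as weight collapse (Bengtsson et al., 2008). We establish a version for general smooth targets that is uniform over thresholds. This lets us apply it along an adaptive trajectory.

## 2 Preliminaries

**Targets and approximations.** Fix $\alpha\ne0$ and $B\ge4$. Constants $c,C>0$ depend only on $\alpha$ and $B$, and may change between lines. The target is $p\propto e^{-V}$ on $\mathbb R^d$, where
$$V\in C^2,\qquad \|\nabla^2V\|_{\rm op}\le B,\qquad |\nabla V(0)|\le B\sqrt d .$$
It need not be factorized or log-concave.

The approximation $q_w$ is the law of $z=\mu+\sigma\odot\epsilon$, with $\epsilon\sim\mathcal N(0,I)$. The parameter $w\in\mathbb R^P$ is either $(\mu,\sigma)$, or $\sigma$ alone with $\mu=0$. We write $\mathcal W$ for a product of closed intervals on which $|\mu_j|\le B$ and $1/B\le\sigma_j\le B$. The Euclidean norm is $|x|$, and $\|x\|=P^{-1}\sum_j|x_j|$ is the average size of a coordinate.

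**Alpha-divergences.** The objective is
$$D_\alpha(p\|q_w)=\frac{\mathbb E_{q_w}[(p/q_w)^\alpha]-1}{\alpha(\alpha-1)},$$
with $D_1=\mathrm{KL}(p\|q_w)$. Ordinary VI is the limit $\alpha\to0$.

**Signal-to-noise ratio.** For a random vector $g$, $\mathrm{SNR}[g]=|\mathbb Eg|^2/\mathbb E|g|^2$.

## 3 Gradient Estimators and Optimizers

Let $\ell(w,\epsilon)=V(0)-V(z)-\log q_w(z)$ be the unnormalized log weight. Up to a positive constant that affects none of our results, both estimators of Geffner & Domke (2021a) have the form
$$g(w,\epsilon)=e^{\alpha\ell(w,\epsilon)}\,u(w,\epsilon).\tag{1}$$

- For the doubly reparameterized estimator $g^{\rm drep}_\alpha$, $u$ is the "sticking the landing" estimator of $\nabla\mathrm{KL}(q_w\|p)$ (Roeder et al., 2017):
$$u_{\mu_j}=\partial_jV(z)-\epsilon_j/\sigma_j,\qquad u_{\sigma_j}=\epsilon_ju_{\mu_j}.$$
- For the reparameterized estimator $g^{\rm rep}_\alpha$, with $\alpha\neq1$, $(1-\alpha)u$ is the usual reparameterized KL gradient. Its components are $\partial_jV(z)$ and $\epsilon_j\partial_jV(z)-1/\sigma_j$.

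We call $w\in\mathcal W$ **unfitted** if
$$\mathbb E|\nabla_\epsilon\ell|^2\ge d/B\quad\text{and}\quad\mathbb E\|u\|\ge1/B.\tag{2}$$
The first quantity is a Fisher divergence between $q_w$ and $p$. Condition (2) asks for a constant mismatch in an average coordinate.

At step $t$ the optimizer receives the average $G_t$ of $n$ independent copies of $g(w_t,\epsilon)$. For a horizon of $T$ steps, put
$$\nu=\sqrt{\log(3dnT)/d}.$$
Thus $\nu\to0$ exactly when the total number of samples is subexponential in $d$.

**SGD** sets $w_{t+1}=w_t-\eta_tG_t$. The step-size $\eta_t>0$ may depend on the target, on $w_t$, and on everything before batch $t$.

**Adam** (Kingma & Ba, 2015) starts from $m_0=v_0=0$ and sets, coordinatewise,
$$m_t=\beta_1m_{t-1}+(1-\beta_1)G_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)G_t^2,\quad w_{t+1}=w_t-\eta_t\frac{m_t}{\sqrt{v_t}},$$
with $0/0=0$. This is the scale-invariant form, with no stabilizer in the denominator. Bias correction is absorbed in $\eta_t$. We assume that, for some $a\le1$,
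$$\lambda:=\frac{\beta_1}{\sqrt{\beta_2}}\le1-\frac1B,\qquad a_t:=\frac{\eta_t(1-\beta_1)}{\sqrt{1-\beta_2}}\in[a/B,\,a].$$
The default $\beta_1,\beta_2$ and a small constant learning rate satisfy this for a suitable $B$. With $H_k=n\beta_2^{-k/2}G_k$, the update becomes
$$w_{t+1}=w_t-a_tD_t,\qquad D_t=\frac{\sum_{k\le t}\lambda^{t-k}H_k}{(\sum_{k\le t}H_k^2)^{1/2}}.\tag{3}$$

## 4 Optimization Analysis

Each result is followed by its interpretation. All proofs are in Appendix A.

### 4.1 SGD

**Theorem 1.**

(a) At every unfitted $w$ where it is defined, $\mathrm{SNR}[g]\le Ce^{-cd}$.

(b) Let $\delta\in(0,1)$. With probability at least $1-C\nu/\delta$, the following holds for SGD at every $t\le T$. If $w_1,\dots,w_t$ are unfitted and $\|w_{k+1}-w_k\|<1/\delta$ for all $k\le t$, then $\|w_{t+1}-w_1\|\le\delta$.

Part (a) extends the exponential decay beyond factorized and Gaussian targets. Part (b) is an algorithmic lower bound. With a subexponential budget, SGD makes no visible progress through the unfitted region before it takes an enormous step.

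### 4.2 Adam on Fully-Factorized Gaussians

**Theorem 2.** Let $p=\mathcal N(0,\mathrm{diag}(s^2))$ and $w=\sigma$, with all $s_j$ and all initial scales in $[1/B,B]$. Run Adam on $g_\alpha^{\rm drep}$ with $a\le1/(2B^3)$, and let $T=\lceil Cd/((1-\beta_2)a)\rceil$. With probability at least $1-(d+1)nTe^{-d}$,
$$\max_j|\sigma_{t,j}-s_j|\le B^2a\qquad\text{for all }t\ge T .$$
At all times, $|\sigma_{t,j}-s_j|\le\max(|\sigma_{1,j}-s_j|,B^2a)$.

This holds even where the estimator has infinite variance. Together with Theorem 1, it separates the two optimizers on the motivating experiment of Geffner & Domke (2021a).

**Corollary 3.** Let $p=\mathcal N(0,I)$, start from $\sigma=(2,\dots,2)$, and use $g^{\rm drep}_\alpha$.

(a) For fixed small $\delta$, Adam with default $\beta_1,\beta_2$, $n=1$ and a learning rate of order $\delta$ reaches $\max_j|\sigma_j-1|\le\delta$ in $O(d/\delta)$ samples, with probability $1-e^{-\Omega(d)}$. It never leaves $[1/2,2]^d$.

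(b) SGD needs at least $ce^{cd}$ samples to reach $\|\sigma-\mathbf 1\|\le1/2$ with probability $1/2$ without leaving $[1/B,B]^d$.

This is consistent with the failures they report for Adam, which concern runs of 1000 steps. Moreover, at $d=128$ and $\alpha=0.4$ a typical initial gradient has size about $10^{-18}$. The customary stabilizer $10^{-8}$, if present, then disables the normalization.

### 4.3 Adam on General Targets

When $p$ belongs to the variational family, all divergences share a minimizer. The value of $\alpha$ matters only when it does not, and we now turn to that case. Define
$$\omega(x)=\sup_{w\in\mathcal W}\frac1P\sum_j\mathbb P(|u_j(w,\epsilon)|\le x),\qquad \Delta=\inf_{0<x\le1}\Big(\omega(x)+\frac\nu x\Big).$$
If $\omega(x)\to0$ as $x\to0$, uniformly in $d$, then $\Delta\to0$ for every subexponential budget.

**Theorem 4.** Suppose every $w\in\mathcal W$ is unfitted. Run Adam on either estimator, applying the projection $\Pi$ onto $\mathcal W$ after each step. Let $R\ge1$ and $T=\lceil CRd/(1-\beta_2)\rceil$. On an enlarged probability space there exist

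- times $1=t_1<t_2<\cdots$, with $\mathbb P(t_{R+1}>T)\le nTe^{-2d}$,
- random scalars $A_r\in[a/B,aB]$, and
- vectors $\xi_r\sim\mathcal N(0,I)$, each independent of $(w_{t_1},\dots,w_{t_r},\xi_1,\dots,\xi_{r-1})$,

such that for every $r\le R$,
$$\mathbb E\Big\|w_{t_{r+1}}-\Pi\big(w_{t_r}-A_r\operatorname{sign}u(w_{t_r},\xi_r)\big)\Big\|\le C\Delta.\tag{4}$$

The weight $e^{\alpha\ell}$ has disappeared from the direction of the step. If $n=1$ and $\beta_1=\beta_2=0$, it cancels trivially. The theorem shows that averaging, momentum and a long second-moment memory do not bring it back. Even with $n=e^{o(d)}$, each effective step uses a single sample.

The next result identifies where these steps lead.

**Corollary 5.** In Theorem 4, take $w=\sigma$, $\mathcal W=[1/B,B]^d$ and $g^{\rm drep}_\alpha$. Consider either of the following targets.

(a) $p=\mathcal N(0,\Gamma^{-1})$, with $\|\Gamma\|_{\rm op}\le B$, and with $\Gamma_{jj}\ge1/B$ and $\sum_{k\ne j}\Gamma_{jk}^2\ge1/B$ for all $j$. Put $\sigma_j^{*2}=1/\Gamma_{jj}$.

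(b) $V(z)=\sum_j(z_j^2+0.01)^{1/2}$, with $B\ge10$. Put $\sigma_j^{*2}=(m+\sqrt{m^2+0.04})/2\approx0.476$, where $m$ is the median of $\chi^2_1$.

Then $\omega(x)\to0$ uniformly in $d$, and for all $r\le R$,
$$\frac1d\,\mathbb E|\sigma_{t_r}-\sigma^*|^2\le C\big(e^{-car}+a+\Delta/a\big).$$

For fixed hyperparameters with $a$ small, Adam therefore approaches $\sigma^*$ in $O(d)$ steps. The bound persists through any subexponential number of effective steps. The point $\sigma^*$ is the same for every $\alpha\ne0$.

**Example.** In (a), $\sigma^*$ is exactly the ordinary KL solution. The minimizer of $D_1$ has variances $(\Gamma^{-1})_{jj}$.

**Example.** In (b), write $V_1$ for the one-dimensional potential, so that $|V_1'|\le1$. The KL solution satisfies $\mathbb E_q[zV_1'(z)]=1$, which forces $\sigma^2\ge\pi/2$. Integration by parts under $p$ gives $\mathbb E_pz^2\ge2\mathbb E_p|z|\ge2$, so the minimizer of $D_1$ has variance at least $2$. Adam returns less than a third of the variance that the alpha-divergence was meant to increase.

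**Example.** For $g^{\rm rep}_\alpha$ with $\alpha>1$, which includes the $\chi^2$-divergence, the factor $1-\alpha$ is negative. Then (4) describes sign *ascent* on the KL objective. Take $p=\mathcal N(0,I)$ and $\mathcal W=[3/2,3]^d$. Since $\mathbb P(|\epsilon_j|>2/3)>1/2$, each coordinate's sign step points away from the target more often than toward it.

### 4.4 Effect of Memory

We finally ask whether a vanishing learning rate or a longer memory repairs Adam. The relevant object is its stationary mean step at frozen parameters, the Adam vector field of Dereich & Jentzen (2024). Let $g_0,g_1,\dots$ be independent copies of one component of $g$, and put
$$\Phi_d=\mathbb E\frac{\sum_k\beta_1^kg_k}{(\sum_k\beta_2^kg_k^2)^{1/2}},\qquad \Phi_d^{\rm abs}=\mathbb E\frac{\sum_k\beta_1^k|g_k|}{(\sum_k\beta_2^kg_k^2)^{1/2}} .$$

Take $p=p_1^{\otimes d}$ and $q_w=q_1^{\otimes d}$, with $p_1\ne q_1$ fixed. Let $X$ be the corresponding component of the one-dimensional estimator, and assume $\mathbb P(X\neq0)>0$. Define
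$$\kappa(t)=\log\mathbb E_{q_1}(p_1/q_1)^{\alpha t},\qquad I(t)=t\kappa'(t)-\kappa(t),\qquad I(0)=0 .$$
Here $I(t)=\mathrm{KL}(r\|q_1)$ for $r\propto p_1^{\alpha t}q_1^{1-\alpha t}$.

**Theorem 6.** Let $\gamma\in[0,2]$, and suppose $\kappa(t)<\infty$ for some $t>\max(1,\gamma)$. If $d^{-1}\log\frac1{1-\beta_2}\to I(\gamma)$, then
$$\frac{\Phi_d}{\Phi_d^{\rm abs}}\longrightarrow\frac{\mathbb E[\operatorname{sign}(X)|X|^{\min(\gamma,1)}]}{\mathbb E|X|^{\min(\gamma,1)}},$$
where $|x|^0$ means $\mathbf 1\{x\ne0\}$.

Subexponential memory again gives the sign field. The direction of the true gradient $\mathbb EX$ is recovered at $1/(1-\beta_2)=e^{dI(1)}$, which is the importance sampling scale of Chatterjee & Diaconis (2018). The fractional power in between parallels the stable limits of Ben Arous et al. (2005) and the product-tail lemma of Breiman (1965).

The SNR exponent $\kappa(2)-2\kappa(1)$ is strictly larger than $I(1)$. For $p_1=\mathcal N(0,1)$, $\sigma=2$ and $\alpha=0.4$, the two are $0.177$ and $0.122$.

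**Example (the threshold is sharp).** Take $p_1=\mathcal N(0,1)$, $w=\sigma$, $g^{\rm rep}_\alpha$ and $0<\alpha<1$. At $\sigma=1$, $X$ is a positive multiple of $Z=\epsilon^2-1$.

The function $k(y)=\mathbb P(Z>y)-\mathbb P(Z<-y)$ is negative at $0$, increasing on $(0,1)$, and positive from $1$ onward. It also integrates to $\mathbb EZ=0$. Hence $\mathbb E[\operatorname{sign}(Z)|Z|^\gamma]$, which equals $\int_0^\infty\gamma y^{\gamma-1}k(y)\,dy$ for $\gamma>0$ and $k(0)$ for $\gamma=0$, is negative for every $\gamma<1$. By continuity, for each $\gamma<1$ there is a $\sigma>1$ at which Adam's mean step points uphill for all large $d$.

## 5 Discussion

SNR alone does not determine whether these estimators can be optimized. It correctly predicts that SGD fails, but Adam moves in polynomial time. What Adam loses is the benefit of unbiasedness. This failure is easy to miss, because the iterates can settle at a plausible value.

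The results have limits. They concern mean-field Gaussian families and scale-invariant Adam, and they are not lower bounds for all algorithms. Theorem 1 does not follow SGD after it leaves $\mathcal W$. Corollary 5 needs $a\gg\Delta$, and Theorem 6 treats smaller learning rates only through the mean step, for identical factors. We have not measured the dimension at which these effects become visible.

## References

Andrade, D. (2026). Annealed adaptive Rényi divergence for high-dimensional variational inference. arXiv:2612.19714.

Balles, L., Hennig, P. (2018). Dissecting Adam. *ICML*.

Ben Arous, G., Bogachev, L., Molchanov, S. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Relat. Fields* 132.

Bengtsson, T., Bickel, P., Li, B. (2008). Curse-of-dimensionality revisited. *IMS Collections* 2.

Bernstein, J., et al. (2018). signSGD: Compressed optimisation for non-convex problems. *ICML*.

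Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.* 10.

Chatterjee, S., Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Darling, D. (1952). The influence of the maximum term in the addition of independent random variables. *Trans. AMS* 73.

Daudel, K., Benton, J., Shi, Y., Doucet, A. (2023). Alpha-divergence variational inference meets importance weighted auto-encoders. *JMLR* 24.

Daudel, K., Roueff, F. (2024). Learning with importance weighted variational inference. arXiv:2410.12035.

Dereich, S., Jentzen, A. (2024). Convergence rates for the Adam optimizer. Preprint.

Dieng, A., et al. (2017). Variational inference via χ upper bound minimization. *NeurIPS*.

Geffner, T., Domke, J. (2021a). On the difficulty of unbiased alpha divergence minimization. *ICML*.

Geffner, T., Domke, J. (2021b). Empirical evaluation of biased methods for alpha divergence minimization. arXiv:2105.06587.

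Kingma, D., Ba, J. (2015). Adam: A method for stochastic optimization. *ICLR*.

Kuleshov, V., Ermon, S. (2017). Neural variational inference and learning in undirected graphical models. *NeurIPS*.

Li, Y., Turner, R. (2016). Rényi divergence variational inference. *NeurIPS*.

Minka, T. (2005). Divergence measures and message passing. Technical report.

Petrov, V. (1965). On the probabilities of large deviations for sums of independent random variables. *Theory Probab. Appl.* 10.

Reddi, S., Kale, S., Kumar, S. (2018). On the convergence of Adam and beyond. *ICLR*.

Roeder, G., Wu, Y., Duvenaud, D. (2017). Sticking the landing. *NeurIPS*.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *GAFA* 6.

Üstünel, A. S., Zakai, M. (2000). *Transformation of Measure on Wiener Space*. Springer.

Wang, B., et al. (2024). On the convergence of Adam under non-uniform smoothness: Separability from SGDM and beyond. Preprint.

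Zhang, J., et al. (2020). Why are adaptive methods good for attention models? *NeurIPS*.

Zhang, Y., et al. (2022). Adam can converge without any modification on update rules. *NeurIPS*.

## A Proofs

### A.1 Auxiliary Lemmas

Let $\mathcal B=\{|\epsilon|\le3\sqrt d\}$. Gaussian concentration gives $\mathbb P(\epsilon\notin\mathcal B)\le e^{-2d}$.

**Lemma 7.** Let $w\in\mathcal W$. Then $\|\nabla_\epsilon^2\ell\|_{\rm op}\le C$ everywhere, and for $\epsilon,\epsilon'\in\mathcal B$,
$$|\ell|\le Cd,\quad|\nabla_\epsilon\ell|\le C\sqrt d,\quad\|u\|\le C,\quad\|u(w,\epsilon)-u(w,\epsilon')\|\le C|\epsilon-\epsilon'|/\sqrt d.$$
The two conditions in (2) imply, respectively, that $|\nabla_\epsilon\ell|\ge c\sqrt d$ and $\|u\|\ge c$ with probability at least $1-Ce^{-cd}$.

*Proof.* We have $\nabla_\epsilon\ell=\epsilon-\sigma\odot\nabla V(z)$ and $|\nabla V(z)|\le C(\sqrt d+|\epsilon|)$. Also, $\nabla V(z)$ is $C$-Lipschitz in $\epsilon$. The deterministic bounds follow from these facts and Cauchy–Schwarz. So does the global bound $\|u\|\le C(1+|\epsilon|^2/d)$.

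The function $|\nabla_\epsilon\ell|$ is $C$-Lipschitz, so its variance is at most $C$. By (2), its mean is at least $c\sqrt d$ for large $d$, and Gaussian concentration applies. For $\|u\|$, compose with the projection onto $\mathcal B$. This changes the mean by $O(e^{-d})$ and gives a $C/\sqrt d$-Lipschitz function, so concentration applies again. Small $d$ is absorbed in $C$. ∎

In the next two lemmas, $w\in\mathcal W$ satisfies the first condition in (2), $f=\alpha\ell(w,\cdot)$, and $1\le\Lambda\le cd$.

**Lemma 8 (flat tails).** The tail $F(x)=\mathbb P(f>x)$ satisfies, for every real $x$,
$$F(x-1)\le\big(1+C\sqrt{\Lambda/d}\big)F(x)+Ce^{-\Lambda}.$$

*Proof.* We use a Gaussian change of variables of the kind studied by Üstünel & Zakai (2000). Let $K$ bound $\|\nabla^2f\|_{\rm op}$. For $|h|\le1/(2K)$, the map $T_h(\epsilon)=\epsilon+h\nabla f(\epsilon)$ is a diffeomorphism of $\mathbb R^d$. Hence $\mathbb E[J_h\,k(T_h\epsilon)]=\mathbb Ek(\epsilon)$ for every measurable $k\ge0$, where
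$$J_h=\det(I+h\nabla^2f)\exp\big(-h\,\epsilon\cdot\nabla f-h^2|\nabla f|^2/2\big).$$

Put $Q=\epsilon\cdot\nabla f-\operatorname{tr}\nabla^2f$. Work on the event $c\sqrt d\le|\nabla f|\le C\sqrt d$, whose complement has probability at most $Ce^{-\Lambda}$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\log J_h\ge-hQ-Ch^2d.\tag{5}$$

First take $h=-\sqrt{\Lambda/d}$. As $\mathbb EJ_h=1$, Markov's inequality gives $\log J_h\le\Lambda$ except with probability $e^{-\Lambda}$. Then (5) yields $Q\le C\sqrt{\Lambda d}$.

Now take $h=C_1/d$, with $C_1$ large enough that
$$f(T_h\epsilon)\ge f(\epsilon)+\tfrac34h|\nabla f|^2\ge f(\epsilon)+1.$$
Outside the two exceptional events, (5) gives $\log J_h\ge-C\sqrt{\Lambda/d}$. Therefore
$$F(x)=\mathbb E\big[J_h\mathbf 1\{f(T_h\epsilon)>x\}\big]\ge e^{-C\sqrt{\Lambda/d}}\big(F(x-1)-Ce^{-\Lambda}\big).\qquad∎$$

**Lemma 9 (one term dominates).** Let $Y_1,\dots,Y_n$ be independent copies of a fixed positive multiple of $e^f$. For $\tau\ge0$, put
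$$\rho=\frac{\tau+\sum_iY_i}{\max(\tau,Y_1,\dots,Y_n)}-1.$$
Then $\mathbb E\rho\le C\sqrt{\Lambda/d}\;\mathbb P(\max_iY_i>\tau)+Cne^{-\Lambda}$.

*Proof.* Write Lemma 8 as $F(x-1)\le(1+\theta)F(x)+\zeta$. We may assume $\theta\le1/4$ by decreasing $c$. Iterating $2k$ times gives
$$F(x-k)-F(x+k)\le2ke^{k/2}(\theta F(x)+\zeta).$$
Since $\mathbb Ee^{-|f-x|}=\int_0^\infty e^{-y}\,\mathbb P(|f-x|<y)\,dy$, it follows that for every $\tau\ge0$,
$$\mathbb E\min(Y_1/\tau,\tau/Y_1)\le C\big(\theta\,\mathbb P(Y_1>\tau)+\zeta\big).\tag{6}$$
The left side is read as zero when $\tau=0$.

Let $\tau_i$ be the largest of $\tau$ and the $Y_k$ with $k\ne i$. We claim that $\rho\le\sum_i\min(Y_i/\tau_i,\tau_i/Y_i)$. If $\tau$ is the overall maximum, this is an equality. If $Y_{i_*}$ is the maximum, the term $i\ne i_*$ equals $Y_i/Y_{i_*}$, and the term $i_*$ is at least $\tau/Y_{i_*}$.

Apply (6) to each term, conditionally on $\tau_i$. The events $\{Y_i>\tau_i\}$ are disjoint subsets of $\{\max_iY_i>\tau\}$, which gives the bound. ∎

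In the proofs of Theorems 1(b) and 4 we take $\Lambda=\log(3dnT)$, so that $\sqrt{\Lambda/d}=\nu$ and $nTe^{-\Lambda}\le\nu$. We may assume $\nu\le c$, since otherwise the error bounds are trivial.

### A.2 Proof of Theorem 1

(a) We may assume $d$ is large. Take $\Lambda=cd$ and $Y=e^f$, and choose $\tau$ with
$$\mathbb P(Y>\tau)\le e^{-\Lambda/2}\le\mathbb P(Y\ge\tau).$$
Lemma 7 gives $\mathbb E|g|^2\ge c\tau^2e^{-\Lambda/2}$. By (6), the event $\{Y\le\tau,\ \epsilon\in\mathcal B\}$ contributes at most $Cd\tau e^{-\Lambda/2}$ to $\mathbb E|g|$. By Cauchy–Schwarz, its complement contributes at most $(2e^{-\Lambda/2}\mathbb E|g|^2)^{1/2}$. Hence $\mathrm{SNR}[g]\le Cd^2e^{-\Lambda/2}$.

(b) At step $t$, define $\rho_t$ as in Lemma 9 from the weights $Y_i=e^{\alpha\ell(w_t,\epsilon_{t,i})}$ and the threshold $\tau=n/\eta_t$. Call the step *large* if $\max_iY_i>\tau$. Call $t\le T$ *active* if $w_1,\dots,w_t$ are unfitted and no earlier step was large.

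Whether $t$ is active is known before batch $t$ is drawn, and at most one active step is large. Applying Lemma 9 conditionally and summing gives
$$\mathbb E\sum_{t\text{ active}}\rho_t\le C\nu.$$
So, for $x\in(0,1)$, with probability at least $1-C\nu/x$ this sum is at most $x$ and every sample in an active step has $c\le\|u\|\le C$.

On this event, an active step that is not large has length at most $C\sum_iY_i/\tau=C\rho_t$. These lengths sum to at most $Cx$.

In a large active step, $\max_iY_i/\tau\ge1/\rho_t$, and the other weights sum to at most $\rho_t\max_iY_i$. For small $x$, its length is therefore at least $(c-Cx)/x$.

Take $x$ to be a sufficiently small constant multiple of $\delta$. Then $Cx\le\delta$ and $(c-Cx)/x\ge1/\delta$, which proves the claim. ∎

### A.3 Proofs of Theorem 2 and Corollary 3

Fix $j$, drop it from the notation, and put $e_t=\sigma_t-s$. Here $u=(\sigma/s^2-1/\sigma)\epsilon_j^2$, so $H_t$ has the sign of $e_t$ whenever $\sigma_t>0$. If $e_1=0$, the coordinate never moves. Otherwise, (3) shows that $|e_t|$ decreases until its sign first changes.

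*Later excursions are small.* Suppose $e_{t_0}\le0$ and $e_{t_0+1},\dots,e_t>0$. During this run, only the terms $H_k$ with $k\le t_0$ can increase $e$. Each is bounded in absolute value by the denominator in (3). Hence
$$e_t\le a\sum_{i\ge t_0}\sum_{k\le t_0}\lambda^{i-k}\le\frac a{(1-\lambda)^2}\le B^2a .$$
Negative runs are symmetric. Since $B^2a\le1/(2B)$, induction keeps $\sigma_t$ positive. This proves the last claim of the theorem. It also shows that $|e_t|\le B^2a$ persists once it holds.

*The first run is short.* We may assume $a\ge e^{-d}$ and $1-\beta_2\ge e^{-d}$, since otherwise the probability bound is vacuous. With the stated probability, all $nT$ samples lie in $\mathcal B$ and have every coordinate at least $e^{-d}$ in absolute value. While $|e_t|>B^2a$, we then have $e^{-Cd}\le|G_t|\le e^{Cd}$.

Put $N_t^2=\sum_{k\le t}H_k^2$ and $L=\lceil C'd/(1-\beta_2)\rceil$, with $C'$ large. If $|e_{t+L}|>B^2a$, the factor $\beta_2^{-k/2}$ in $H_k$ gives $H_{t+L}^2\ge N_t^2$. All the $H_k$ so far share a sign, so
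$$\sum_{k=t+1}^{t+L}|D_k|\ge\frac{\sum_{k=t+1}^{t+L}|H_k|}{N_{t+L}}\ge\Big(1-\frac{N_t^2}{N_{t+L}^2}\Big)^{1/2}\ge\frac1{\sqrt2}.$$
Each block of $L$ steps therefore moves the coordinate by at least $a/(\sqrt2B)$ in the direction of $s$. At most $C/a$ blocks are needed. ∎

Corollary 3(a) follows directly. For (b), any $\sigma\in[1/B,B]^d$ with $\|\sigma-\mathbf 1\|>1/2$ is unfitted, because
$$\mathbb E|\nabla_\epsilon\ell|^2=\sum_j(1-\sigma_j^2)^2\ge d/4,\qquad\mathbb E\|u\|\ge\|\sigma-\mathbf 1\|.$$
Steps within the box have length less than $B$, and success requires moving a distance of at least $1/2$. Theorem 1(b) with $\delta=1/B$ bounds the success probability by $C\nu$. So $\nu\ge c$, which gives $nT\ge ce^{cd}$. ∎

### A.4 Proof of Theorem 4

**1. Records.** Put $Y_{t,i}=\beta_2^{-t/2}e^{\alpha\ell(w_t,\epsilon_{t,i})}$, so that $H_t=\sum_iY_{t,i}\,u(w_t,\epsilon_{t,i})$. Let $M_t$ be the largest of these weights up to time $t$, with $M_0=0$. Let $t_1<t_2<\cdots$ be the times at which $M_t$ increases, and set
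$$A_r=\sum_{t_r\le t<t_{r+1}}a_t\lambda^{t-t_r}\in[a/B,aB].$$

On $\mathcal B$ we have $|\alpha\ell|\le Cd$. Since $\beta_2^{-t/2}\to\infty$, every $t_r$ is almost surely finite. As long as all samples lie in $\mathcal B$, a new record occurs within $Cd/(1-\beta_2)$ steps of the previous one. This gives the bound on $t_{R+1}$.

**2. The record dominates the whole history.** Let $\rho_t$ be the quantity of Lemma 9 for batch $t$ with $\tau=M_{t-1}$. Let $E_t$ be the sum of all weights up to time $t$, minus $M_t$. Then $E_t=E_{t-1}+\rho_tM_t$. Define
$$K_r=\frac{E_{t_r}}{M_{t_r}}\mathbf 1\{t_r\le T\},\qquad S_r=\sum_{t_r<t\le\min(t_{r+1},T)}\rho_t .$$

Let $\mathcal F_t$ be the history through batch $t$. The sum defining $S_r$ contains at most one record, and whether it includes $t$ is determined by $\mathcal F_{t-1}$. Lemma 9 therefore gives $\mathbb E[S_r\mid\mathcal F_{t_r}]\le C\nu$. It also gives $\mathbb EK_1\le C\nu$.

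If $t_{r+1}\le T$, then $M_{t_r}/M_{t_{r+1}}\le\rho_{t_{r+1}}\le S_r$. Hence $K_{r+1}\le(K_r+1)S_r$, and so $\mathbb EK_{r+1}\le C\nu(1+\mathbb EK_r)$. As $\nu\le c$, induction gives
$$\mathbb E(K_r+S_r)\le C\nu\quad\text{for every }r.\tag{7}$$

**3. The record sample is close to a fresh one.** Let $\epsilon_r^*$ be the sample attaining $M_{t_r}$, with ties broken by index. Let $\pi_t$ be the probability of a record at $t$ given $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$ and $t_r=t$, the density of $\epsilon^*_r$ relative to $\mathcal N(0,I)$ is at most $n/\pi_t$.

Talagrand's (1996) inequality states that $W_2^2(\varrho,\mathcal N(0,I))\le2\,\mathrm{KL}(\varrho\|\mathcal N(0,I))$ for every law $\varrho$. Using auxiliary randomness, we can thus draw $\xi_r$ that is conditionally standard Gaussian, with conditional mean square distance at most $2\log(n/\pi_t)$ from $\epsilon_r^*$. Add $\xi_r$ to the history at time $t_r$. This gives the stated independence and does not affect later batches.

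The probability of a record at some $t\le T$ with $\pi_t<e^{-\Lambda}$ is at most $Te^{-\Lambda}$. Let $\mathcal G$ be the event that this does not happen, and that all $nT$ samples and $\xi_1,\dots,\xi_R$ lie in $\mathcal B$. Then
$$\mathbb P(\mathcal G^c)\le C\nu,\qquad\mathbb E\big[|\epsilon_r^*-\xi_r|\mathbf 1_{\mathcal G}\big]\le2\sqrt\Lambda.\tag{8}$$

**4. The update between records.** Fix $r\le R$ and put $U=u(w_{t_r},\xi_r)$. For $k<t_{r+1}$ write
$$H_k/M_{t_r}=U\,\mathbf 1\{k=t_r\}+h_k,\qquad b_j=\sum_{k<t_{r+1}}|h_{k,j}|.$$
On $\mathcal G$, Lemma 7 gives $\|b\|\le C(K_r+S_r+|\epsilon_r^*-\xi_r|/\sqrt d)$. By (7) and (8), $\mathbb E[\|b\|\mathbf 1_{\mathcal G}]\le C\nu$.

For $t_r\le t<t_{r+1}$, the denominator of $D_{t,j}$ divided by $M_{t_r}$ is within $b_j$ of $|U_j|$. If $b_j<|U_j|/2$, it follows that
$$|D_{t,j}-\lambda^{t-t_r}\operatorname{sign}U_j|\le\frac2{|U_j|}\Big(\lambda^{t-t_r}b_j+\sum_{k\le t}\lambda^{t-k}|h_{k,j}|\Big).$$
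The sum of the right side over $t$ is at most $4Bb_j/|U_j|$.

Projection onto an interval is 1-Lipschitz. Successive projected steps in one direction equal a single projected step of their total length. So coordinate $j$ of the error in (4) is at most $4Bb_j/|U_j|$ in this case, and it is at most $2B$ in every case. For any $x\in(0,1]$ it is therefore bounded by
$$C\big(\mathbf 1\{|U_j|\le x\}+b_j/x\big).$$

Average over $j$ and take expectations, using the bound $2B$ on $\mathcal G^c$. Because $\xi_r$ is independent of $w_{t_r}$, the result is at most $C(\omega(x)+\nu/x)$. ∎

### A.5 Proof of Corollary 5

We first verify (2), after enlarging $B$ in that condition. We also verify the claim about $\omega$, and the drift bound
$$(\sigma_j-\sigma_j^*)\,\mathbb E\operatorname{sign}u_j\ge c(\sigma_j-\sigma_j^*)^2.\tag{9}$$

In case (a), $u_j=\epsilon_jy_j$ and $\partial_{\epsilon_j}\ell=-\sigma_jy_j$, where
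$$y_j=(\Gamma_{jj}\sigma_j-1/\sigma_j)\epsilon_j+\sum_{k\ne j}\Gamma_{jk}\sigma_k\epsilon_k .$$
This is a centered Gaussian with variance in $[c,C]$, which gives (2) and $\omega(x)\le C\sqrt x$. Also $\mathbb E\operatorname{sign}u_j=\frac2\pi\arcsin\operatorname{corr}(\epsilon_j,y_j)$. The covariance $\Gamma_{jj}\sigma_j-1/\sigma_j$ vanishes at $\sigma_j^*$ and has derivative at least $1/B$. This gives (9).

In case (b),
$$u_j=\frac{\epsilon_j^2}{\sigma_j}\Big(\frac{\sigma_j^2}{(\sigma_j^2\epsilon_j^2+0.01)^{1/2}}-1\Big).$$
Both $u_j$ and $\partial_{\epsilon_j}\ell$ are continuous in $(\sigma_j,\epsilon_j)$, and have finitely many zeros for each $\sigma_j$. Compactness of $[1/B,B]$ gives (2) and $\omega(x)\to0$. Further,
$$\mathbb E\operatorname{sign}u_j=2\,\mathbb P(\epsilon_j^2<\sigma_j^2-0.01/\sigma_j^2)-1.$$
This is nondecreasing in $\sigma_j$, and it vanishes with positive derivative at $\sigma_j^*$. So (9) holds.

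Now put $Q_r=|\sigma_{t_r}-\sigma^*|^2/d$ and
$$Z_r=\frac1d\sum_j(\sigma_{t_r,j}-\sigma_j^*)\operatorname{sign}u_j(\sigma_{t_r},\xi_r).$$
In $Z_r$, replace each sign by $u_j/x$ clipped to $[-1,1]$, and project $\xi_r$ onto $\mathcal B$. This costs at most $C(\omega(x)+e^{-2d})$ in $L^1$, and yields a $C/(x\sqrt d)$-Lipschitz function of $\xi_r$. The Gaussian Poincaré inequality then gives
$$\mathbb E\big|Z_r-\mathbb E[Z_r\mid\sigma_{t_r}]\big|\le C\Delta .$$
By (9), $\mathbb E[Z_r\mid\sigma_{t_r}]\ge cQ_r$. Since $A_r\in[a/B,aB]$, we obtain $\mathbb E[A_rZ_r]\ge ca\,\mathbb EQ_r-C\Delta$, however $A_r$ depends on $\xi_r$.

Projection does not increase the distance to $\sigma^*$. Expanding the square and using (4) gives
$$\mathbb EQ_{r+1}\le(1-ca)\,\mathbb EQ_r+C(a^2+\Delta).$$
Iterating proves the claim. ∎

### A.6 Proof of Theorem 6

Constants here may also depend on $p_1$, $q_1$ and $\gamma$. Write the component of $g$ as $WX$, where $W$ is the product of the other $d-1$ weights. It is independent of $X$. Put
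$$\varphi(y)=\frac y{\sqrt{1+y^2}},\qquad\tau_s^2=\sum_{k\ne s}\beta_2^{k-s}g_k^2,\qquad\psi(x)=\sum_{s\ge0}\lambda^s\,\mathbb E\varphi(xW/\tau_s),$$
with $W$ independent of $\tau_s$. Then $\Phi_d=\mathbb E\psi(X)$ and $\Phi_d^{\rm abs}=\mathbb E\psi(|X|)$.

The function $\psi$ is odd, increasing, and concave on $[0,\infty)$. Hence $|\psi(x)|\le(1+|x|)\psi(1)$. Hölder's inequality gives $\mathbb E|X|^{\max(1,\gamma)}<\infty$. By dominated convergence it suffices to show that
$$\psi(x)/\psi(1)\to x^{\min(\gamma,1)}\quad\text{for each }x>0.\tag{10}$$

**Case $\gamma=0$.** Let $K=\lceil d^2/(1-\beta_2)\rceil=e^{o(d)}$. Choose $y$ with $\mathbb P(|g_0|>y)\le1/K\le\mathbb P(|g_0|\ge y)$. Then $y\ge e^{-Cd}$ for large $d$.

With probability at least $1/4$, all of $|g_1|,\dots,|g_K|$ are at most $y$. Since $\beta_2^K\le e^{-d^2}$ and $\mathbb E|g_0|\le e^{Cd}$, the later terms contribute at most $y^2$ to $\tau_0^2$ with probability tending to one. Thus $\Phi_d^{\rm abs}\ge cK^{-3/2}$, and so $\psi(1)\ge e^{-o(d)}$.

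Choose $\Lambda=o(d)$ with $e^{-\Lambda}=o(\psi(1))$. For $v>0$ we have $|\varphi(xv)-\mathbf 1\{v>1\}|\le C_x\min(v,1/v)$. Inequality (6) applies to $W$ because $p_1\ne q_1$. With $\Psi=\sum_s\lambda^s\mathbb P(W>\tau_s)$, it gives
$$|\psi(x)-\Psi|\le o(\Psi)+o(\psi(1)).$$
Applying this at $x$ and at $1$ proves (10).

**Case $\gamma>0$, fixed threshold.** The variable $\log W$ is a sum of $d-1$ i.i.d. terms. These are non-lattice, being a continuous non-constant function of a Gaussian. Let $F(y)=\mathbb P(\log W>y)$. Petrov's (1965) theorem gives
$$F\big((d-1)\kappa'(t)\big)=\frac{(1+o(1))\,e^{-(d-1)I(t)}}{t\sqrt{2\pi(d-1)\kappa''(t)}},\tag{11}$$
uniformly on compact sets of $t>0$ interior to the domain of $\kappa$.

Suppose $y_d/d\to\kappa'(\gamma)$. By (11), $F(y_d+v)/F(y_d)\to e^{-\gamma v}$ for each fixed $v$. Moreover, for any $\gamma'>\gamma$, this ratio is eventually at most $Ce^{\gamma'|v|}$ for all $v<0$. For $|v|\le\sqrt d$ this follows from (11). For $|v|>\sqrt d$, Chernoff's bound at the tilt corresponding to $y_d$ bounds the ratio by $C\sqrt d\,e^{(\gamma+o(1))|v|}$, which suffices. Now
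$$\mathbb E\varphi(xWe^{-y_d})=\int_{\mathbb R}xe^v\varphi'(xe^v)F(y_d+v)\,dv .$$

If $\gamma<1$, dominated convergence shows that this is asymptotic to $F(y_d)\,x^\gamma\int_0^\infty\varphi'(b)b^{-\gamma}\,db$.

If $\gamma\ge1$, Fatou's lemma shows that its ratio to $F(y_d)$ diverges. For fixed $A$, the event $\log W>y_d-A$ has probability $O(F(y_d))$, so it is negligible. On its complement, the ratio $\varphi(xWe^{-y_d})/\varphi(We^{-y_d})$ tends to $x$ uniformly as $A\to\infty$.

In both cases,
$$\mathbb E\varphi(xWe^{-y_d})=\big(x^{\min(\gamma,1)}+o(1)\big)\,\mathbb E\varphi(We^{-y_d}).\tag{12}$$

**Case $\gamma>0$, random threshold.** Let $s\le d^2$ and fix a small $\delta>0$. Since $\gamma\le2$, subadditivity gives
$$\mathbb E\tau_s^\gamma\le\frac{Ce^{d\kappa(\gamma)}}{1-\beta_2}=e^{d(\gamma\kappa'(\gamma)+o(1))}.$$
By Markov's inequality, $\log\tau_s\le d(\kappa'(\gamma)+\delta)$ with probability $1-o(1)$.

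On the other side, order $1/(1-\beta_2)$ independent terms of $\tau_s^2$ have coefficients bounded below by a constant. By (11), each has $|g_k|>e^{d(\kappa'(\gamma)-\delta/2)}$ with probability at least $e^{-d(I(\gamma)-c_\delta)}$, for some $c_\delta>0$. So $\log\tau_s<d(\kappa'(\gamma)-\delta)$ has probability at most $e^{-d^2}$ for large $d$.

Both bounds remain valid if $\delta=\delta_d\to0$ slowly enough. Within the resulting window, (12) holds uniformly, because it holds along every sequence. Values of $\tau_s$ above the window contribute a vanishing fraction of $\psi(x)$, since they are rare and $\varphi(xW/\tau)$ decreases in $\tau$. Values below the window, and the indices $s>d^2$, contribute $O(e^{-cd^2})$, whereas $\psi(1)\ge e^{-Cd}$. This proves (10). ∎
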